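# Optimal Sequence-Based LQG Control over TCP-like Networks with a Single Riccati Recursion of Linear Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns Linear Quadratic Gaussian (LQG) control over TCP-like links with independent, identically distributed delays and losses, where each packet carries $N+1$ control inputs. For one actuator link, Fischer, Hekler, Dolgov, and Hanebeck solved this problem with $N+2$ coupled Riccati recursions whose order is quadratic in $N$. For a plant with $n$ states and $m$ inputs, we prove that one Riccati recursion of order $n+m(N+1)$, coupled to $N$ linear matrix recursions, is enough. The resulting gain does not depend on the age of the buffered packet. The result holds, at the same computational cost, for any number of independent actuator links and for non-Gaussian noise of finite variance.

For constant positive definite weights, nondegenerate process noise, and zero default input, we also give a necessary and sufficient condition for bounded average cost. It consists of a condition on the estimation error and a linear matrix inequality with one $n\times n$ unknown. It shows that, for every $N\ge1$, there are plants and links that can be stabilized if late packets are discarded but not if they are applied.

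## 1. INTRODUCTION

A control loop that is closed over a general-purpose network has to cope with commands that arrive late or not at all. In sequence-based control, each packet therefore contains inputs for several future time steps, and the actuator works through the newest packet it has received [1], [2], [3]. A link is called TCP-like if every arrival is acknowledged within the same time step [4].

For TCP-like links that only lose packets, the sequence-based LQG problem was treated by Gupta et al. [2]. Fischer, Hekler, Dolgov, and Hanebeck [5] solved it for links with both losses and random delays. They append to the plant state all transmitted inputs that could still be applied. This gives a Markovian Jump Linear System (MJLS) of order $n+m+mN(N+1)/2$, whose mode is the age of the buffered packet. Their main theorem establishes separation and yields one gain for each of the $N+2$ modes. For fixed $n$ and $m$, the Riccati matrices of a single time step have $\Theta(N^5)$ entries.

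This line of work has been continued for several sensors [6], for missing or unreliable acknowledgements [7], [8], and for uncertain delay distributions [9]; see also [10]. For $\ell$ actuators on separate links, the direct extension of the MJLS has $(N+2)^\ell$ modes, and [6] lists approximations for several actuators as future work. Separate sufficient conditions for bounded and for unbounded average cost are given in [11]. General MJLS tests [12] have unknowns of the augmented order.

Related results are available for actuators that do not store sequences. Bengtsson and Wik [13] derive the optimal hold-input law under delays and losses. For lossy links without delay, [14] observes that the optimal gain need not depend on the length of the current loss burst. For a *constant* input delay and multiplicative noise, Zhang et al. [15] avoid state augmentation by using one weighting matrix for each lag of information. We borrow this idea, as well as the predicted state of Artstein [16].

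In this paper, we strengthen the main theorem of [5] in three respects.

- The stored packets and the mode affect the optimal law only through one vector of length $m(N+1)$. The gain acting on this vector and on the state estimate is the same in all modes. One design step takes $O((n+m(N+1))^3)$ operations.
- The same formulas solve the problem with $\ell$ independent links exactly, and the operation count does not grow with $\ell$.
- For constant positive definite weights, nondegenerate process noise, and zero default input, we determine exactly when the optimal average cost is bounded. The test has a single $n\times n$ unknown for all $N$ and $\ell$.

To our knowledge, these results are new for sequence-based control with random delays. The test also refutes the expectation, stated in the conclusions of [5], that their scheme has a larger stability region than the optimal design that uses only undelayed packets.

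### 1.1 Notation

We write $|x|_P^2=x^{\mathsf T}Px$ and $x_{a:b}=\{x_a,\dots,x_b\}$. The Moore–Penrose inverse of $P$ is $P^\dagger$, and $P\circ S$ is the entrywise product. By Schur's product theorem, $P\circ S\succeq0$ if $P,S\succeq0$. Random vectors $a,b$ are *orthogonal* if $\mathrm E\{ab^{\mathsf T}\}=0$. The letter $\kappa$ stands for a positive constant that may change from line to line.

We set $M=m(N+1)$. A vector in $\mathbb R^M$ consists of blocks $i=0,\dots,N$ with components $c=1,\dots,m$.

### 1.2 Outline

Sec. 2 states the problem, and Sec. 3 derives the optimal law. Sec. 4 characterizes bounded average cost. Sec. 5 compares problem sizes and examines the effect of late packets.

## 2. SYSTEM SETUP & PROBLEM FORMULATION

The plant and the sensor are

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,\tag{1}$$

with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The vectors $x_0,w_0,v_0,w_1,v_1,\dots$ are independent and have finite second moments. Each $w_k$ has zero mean and covariance $W$.

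Time-stamped measurements travel over the sensor–controller (SC) link. Its delays take values in $\mathbb N_0\cup\{\infty\}$, may have any joint distribution, and are independent of $x_0$ and the noise. The set of measurements arriving at time $k$ is $\mathcal Z_k$.

At time $k$, the controller computes a sequence $U_k\in\mathbb R^M$ with blocks $u_{k|k},\dots,u_{k+N|k}$. The $m$ input components are divided among $\ell$ actuators. Each actuator has its own buffer and receives its part of $U_k$ in one packet over its own controller–actuator (CA) link.

Let $\tau_k^c\in\mathbb N_0\cup\{\infty\}$ be the delay of the packet sent at time $k$ that carries component $c$, where $\infty$ means loss. The delays of distinct CA packets are independent of each other and of all variables introduced above. Their distributions are known and do not depend on $k$. We write

$$a_i^c=\operatorname{Prob}[\tau_k^c>i],\qquad a_{-1}^c=1 .$$

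Each actuator uses the newest packet it has received, or a default input $u^d$ if it has no entry for the current time:

$$\theta_k^c=\min\big(\{0\le i\le\min(k,N):\tau^c_{k-i}\le i\}\cup\{N+1\}\big),\qquad
u_k^c=\begin{cases}u^c_{k|k-\theta_k^c},&\theta_k^c\le N,\\ u^{d,c},&\theta_k^c=N+1.\end{cases}\tag{2}$$

The acknowledgements reveal the past ages, so the controller knows $\mathcal I_k=\{\mathcal Z_{0:k},U_{0:k-1},\theta_{0:k-1}\}$. A law is *admissible* if each $U_k$ is a measurable function of $\mathcal I_k$. The task is to minimize

$$J_K=\mathrm E\Big\{|x_K|^2_{Q_K}+\sum_{k=0}^{K-1}\big(|x_k|^2_{Q_k}+|u_k|^2_{R_k}\big)\Big\},\qquad Q_k\succeq0,\quad R_k\succ0,\tag{3}$$

over all admissible laws. The optimal value is denoted by $J_K^*$. The problem of [5] is the case $\ell=1$ with Gaussian noise and white SC delays.

## 3. DERIVATION OF THE OPTIMAL CONTROLLER

In Sec. 3.1, we replace the list of stored packets by a single sequence that the controller does not fully know. In Sec. 3.2, we compute the cost of this uncertainty and complete the square.

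### 3.1 System Modeling

**Information.** Let $x_k^0,y_k^0$ be the state and output of (1) under zero input. Let $\mathcal Y_k$ be the $\sigma$-field generated by $\mathcal Z_{0:k}$ when every $y_s$ is replaced by $y_s^0$. Define

$$\mathcal F_k=\mathcal Y_k\vee\sigma\big(\min(\tau_s^c,k-s):0\le s<k,\ 1\le c\le m\big).\tag{4}$$

This filtration does not depend on the control law. It records all arrivals at the actuators before time $k$.

If $U_s$ is $\mathcal F_s$-measurable for $s<k$, then $\theta_{0:k-1}$ and $u_{0:k-1}$ are $\mathcal F_k$-measurable. The differences $x_s-x_s^0$ and $y_s-y_s^0$ for $s\le k$ are linear functions of $u_{0:k-1}$, which is also determined by $\mathcal I_k$. By induction, every admissible law satisfies

$$\mathcal Y_k\subset\sigma(\mathcal I_k)\subset\mathcal F_k.\tag{5}$$

The entry $u^c_{k+i|k}$ is applied on the event $\{\theta^c_{k+i}=i\}$. This event is independent of $\mathcal F_k$ and has probability $\pi_i^c=(1-a_i^c)\prod_{j<i}a_j^c$. Setting all entries with $\pi_i^c=0$ or $k+i\ge K$ to zero leaves $u_{0:K-1}$ unchanged almost surely. After this change,

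$$\sum_{k<K}\mathrm E|U_k|^2\le\kappa J_K,\tag{6}$$

where $\kappa$ depends only on the nonzero $\pi_i^c$ and a positive lower bound on the $R_k$.

Call $(U_k)$ *adapted* if each $U_k$ is $\mathcal F_k$-measurable and square integrable. By (5) and (6), it suffices to minimize over adapted sequences and to check that the minimizer is admissible.

**State estimate.** Let $\hat x_k=\mathrm E\{x_k|\mathcal F_k\}$. Since the CA delays are independent of the remaining variables, the error

$$e_k=x_k-\hat x_k=x_k^0-\mathrm E\{x_k^0|\mathcal Y_k\}$$

does not depend on the control. Moreover,

$$\hat x_{k+1}=A\hat x_k+Bu_k+\nu_k,\qquad \nu_k=Ae_k+w_k-e_{k+1}.\tag{7}$$

The vector $\nu_k$ is $\mathcal F_{k+1}$-measurable. Each of its three terms has zero mean given $\mathcal Y_k$, so by the same independence

$$\mathrm E\{\nu_k\mid\mathcal Y_k,\text{ all CA delays}\}=0.\tag{8}$$

**Fallback sequence.** Let $b_{k,i}$ be the input that would be applied at time $k+i$ if all packets sent at time $k$ or later were lost. We call $b_k=(b_{k,0},\dots,b_{k,N})\in\mathbb R^M$ the *fallback sequence*. It depends on the future arrival times of packets in transit. Its last block equals $u^d$, as do all blocks of $b_0$.

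For $b=(b^{(0)},\dots,b^{(N)})$, define matrices $H,G,F$ by

$$Hb=b^{(0)},\qquad Gb=(b^{(1)},\dots,b^{(N)},0),\qquad Fb=(b^{(1)},\dots,b^{(N)},b^{(N)}).$$

Let $D_k$ be the diagonal matrix with entry $\mathbf 1\{\tau_k^c\le i\}$ at position $(i,c)$, and let $\bar D=\mathrm E\,D_k$. A packet sent at time $k$ overrides all older ones at time $k+i$ exactly if its delay is at most $i$. Thus (2) becomes

$$u_k=H\big(b_k+D_k(U_k-b_k)\big),\qquad b_{k+1}=Fb_k+GD_k(U_k-b_k).\tag{9}$$

The matrices $D_k$ are independent and identically distributed, so (9) contains no Markov mode.

The estimate $\hat b_k=\mathrm E\{b_k|\mathcal F_k\}$ is explicit. Fix $i$ and $c$, and put $\bar r=\min(k,N-i)$. Then

$$\hat b^c_{k,i}=\sum_{r=1}^{\bar r}g_1\cdots g_{r-1}(1-g_r)\,u^c_{k+i|k-r}+g_1\cdots g_{\bar r}\,u^{d,c},\qquad
g_r=\begin{cases}a^c_{r+i}/a^c_{r-1},&r\le\theta^c_{k-1},\\0,&\text{otherwise.}\end{cases}\tag{10}$$

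To see this, note that the delays of distinct packets remain independent given $\mathcal F_k$. If $r\le\theta^c_{k-1}$, packet $k-r$ has not arrived by time $k-1$, and $g_r$ is the conditional probability that it is still missing at time $k+i$. The denominator is almost surely positive in this case. If $r=\theta^c_{k-1}+1$, packet $k-r$ has arrived, and older packets play no role.

By (5) and (10), under an admissible law we have $\hat x_k=\mathrm E\{x_k|\mathcal I_k\}$ and $\hat b_k=\mathrm E\{b_k|\mathcal I_k\}$.

**Reduced model.** Define

$$\Delta_k=U_k-\hat b_k,\qquad\varepsilon_k=b_k-\hat b_k,\qquad\zeta_k=(D_k-\bar D)\Delta_k+(I-D_k)\varepsilon_k.\tag{11}$$

Then $b_k+D_k(U_k-b_k)=\hat b_k+\bar D\Delta_k+\zeta_k$. Since $D_k$ is independent of $\mathcal F_k\vee\sigma(\varepsilon_k)$, we have $\mathrm E\{\zeta_k|\mathcal F_k\}=0$. For $j\ge1$, the parts of $\varepsilon_k$ and $\zeta_k$ revealed at time $k+j$ are

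$$\varepsilon_{k,j}=\mathrm E\{\varepsilon_k|\mathcal F_{k+j}\}-\mathrm E\{\varepsilon_k|\mathcal F_{k+j-1}\},\qquad
\zeta_{k,j}=\mathrm E\{\zeta_k|\mathcal F_{k+j}\}-\mathrm E\{\zeta_k|\mathcal F_{k+j-1}\}.\tag{12}$$

Set

$$z_k=\begin{bmatrix}\hat x_k\\\hat b_k\end{bmatrix},\quad
\tilde\nu_k=\begin{bmatrix}\nu_k\\0\end{bmatrix},\quad
\tilde A=\begin{bmatrix}A&BH\\0&F\end{bmatrix},\quad
\tilde B=\begin{bmatrix}BH\\G\end{bmatrix},\quad
\tilde H=\begin{bmatrix}0&H\end{bmatrix},\quad
\tilde Q_k=\begin{bmatrix}Q_k&0\\0&0\end{bmatrix}.$$

The last block of $\varepsilon_k$ vanishes, so $F\varepsilon_k=G\varepsilon_k$ and $b_{k+1}=F\hat b_k+G(\bar D\Delta_k+\zeta_k)$. We take conditional expectations and use that $u_k$ is $\mathcal F_{k+1}$-measurable. Together with (7), this gives

$$\begin{aligned}
u_k&=\tilde Hz_k+H(\bar D\Delta_k+\zeta_{k,1}),\\
z_{k+1}&=\tilde Az_k+\tilde B(\bar D\Delta_k+\zeta_{k,1})+\tilde\nu_k,\\
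\varepsilon_{k+1,j}&=G\zeta_{k,j+1},\qquad j\ge1.
\end{aligned}\tag{13}$$

Both $\zeta_{k,1}$ and $\nu_k$ are orthogonal to $(z_k,\Delta_k)$. They are also orthogonal to each other. Indeed, $\mathrm E\{\zeta_{k,1}\nu_k^{\mathsf T}\}=\mathrm E\{\zeta_k\nu_k^{\mathsf T}\}$, which vanishes by (8) because $\zeta_k$ is determined by $\mathcal Y_k$ and the CA delays.

### 3.2 Calculation of the Control Law

The error $\varepsilon_k$ depends on past controls, so the usual proof of separation does not apply to (13). Its contribution to the cost can nevertheless be computed exactly.

For $j=0,\dots,N+1$, define $\Phi_j\in\mathbb R^{M\times M}$ by

$$[\Phi_j]_{(i,c),(i',c')}=\begin{cases}a_i^c\,a_{i'}^c\big/a^c_{\min(i,i',j-1)},&c,c'\text{ on the same link},\\[2pt] a_i^c\,a_{i'}^{c'},&\text{otherwise},\end{cases}\tag{14}$$

with $0/0=0$, and let $\Gamma_j=\Phi_j-\Phi_{j-1}$ for $j\ge1$. For a tuple $T=(T_1,\dots,T_{N+1})$ of symmetric $M\times M$ matrices, put

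$$\mathcal S_0(T)=\sum_{l=1}^{N+1}\Gamma_l\circ T_l,\qquad
\mathcal S_j(T)=\Phi_j\circ T_j+\sum_{l=j+1}^{N+1}\Gamma_l\circ T_l\quad(1\le j\le N).\tag{15}$$

Lemma 1 below shows that these matrices are positive semidefinite if all $T_j$ are, and that

$$\sum_{j=1}^{N+1}\mathrm E|\zeta_{k,j}|^2_{T_j}=\mathrm E|\Delta_k|^2_{\mathcal S_0(T)}+\sum_{j=1}^N\mathrm E|\varepsilon_{k,j}|^2_{\mathcal S_j(T)}.\tag{16}$$

Start from $P_K=\tilde Q_K$ and $S_{K,1}=\dots=S_{K,N}=0$. For $k=K-1,\dots,0$, compute

$$\begin{aligned}
T_{k,1}&=H^{\mathsf T}R_kH+\tilde B^{\mathsf T}P_{k+1}\tilde B,\\
T_{k,j+1}&=G^{\mathsf T}S_{k+1,j}G&&(1\le j\le N),\\
S_{k,j}&=\mathcal S_j(T_{k,1},\dots,T_{k,N+1})&&(0\le j\le N),
\end{aligned}\tag{17}$$

$$\Omega_k=\bar DT_{k,1}\bar D+S_{k,0},\qquad
\Psi_k=\bar D\big(H^{\mathsf T}R_k\tilde H+\tilde B^{\mathsf T}P_{k+1}\tilde A\big),\qquad
L_k=-\Omega_k^\dagger\Psi_k,\tag{18}$$

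$$P_k=\tilde Q_k+\tilde H^{\mathsf T}R_k\tilde H+\tilde A^{\mathsf T}P_{k+1}\tilde A-\Psi_k^{\mathsf T}\Omega_k^\dagger\Psi_k.\tag{19}$$

Suppose that $P_{k+1}$ and the $S_{k+1,j}$ are positive semidefinite. Then so are the $T_{k,j}$, the $S_{k,j}$, and the quadratic form

$$\varphi_k(z,\Delta)=|z|^2_{\tilde Q_k}+|\tilde Hz+H\bar D\Delta|^2_{R_k}+|\tilde Az+\tilde B\bar D\Delta|^2_{P_{k+1}}+|\Delta|^2_{S_{k,0}}.$$

The terms of $\varphi_k$ that contain $\Delta$ are $|\Delta|^2_{\Omega_k}+2\Delta^{\mathsf T}\Psi_kz$. Semidefiniteness forces the range of $\Psi_k$ to lie in that of $\Omega_k$. Hence

$$\varphi_k(z,\Delta)=|z|^2_{P_k}+|\Delta-L_kz|^2_{\Omega_k},$$

and $P_k\succeq0$. By backward induction, this holds for all $k$.

For any adapted sequence, let

$$V_k=\mathrm E|z_k|^2_{P_k}+\sum_{j=1}^N\mathrm E|\varepsilon_{k,j}|^2_{S_{k,j}}.$$

Using (13) with its orthogonality relations, and then (16), we obtain

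$$\begin{aligned}
\mathrm E|\hat x_k|^2_{Q_k}+\mathrm E|u_k|^2_{R_k}+V_{k+1}
&=\mathrm E\,\varphi_k(z_k,\Delta_k)-\mathrm E|\Delta_k|^2_{S_{k,0}}+\sum_{j=1}^{N+1}\mathrm E|\zeta_{k,j}|^2_{T_{k,j}}+\mathrm E|\tilde\nu_k|^2_{P_{k+1}}\\
&=V_k+\mathrm E|\Delta_k-L_kz_k|^2_{\Omega_k}+\mathrm E|\tilde\nu_k|^2_{P_{k+1}}.
\end{aligned}$$

We sum over $k$ and use $\varepsilon_0=0$, $V_K=\mathrm E|\hat x_K|^2_{Q_K}$, and $\mathrm E|x_k|^2_{Q_k}=\mathrm E|\hat x_k|^2_{Q_k}+\mathrm E|e_k|^2_{Q_k}$. The result is

$$J_K=\mathrm E|z_0|^2_{P_0}+\sum_{k=0}^K\mathrm E|e_k|^2_{Q_k}+\sum_{k=0}^{K-1}\mathrm E|\tilde\nu_k|^2_{P_{k+1}}+\sum_{k=0}^{K-1}\mathrm E|\Delta_k-L_kz_k|^2_{\Omega_k}.\tag{20}$$

Only the last sum depends on the control, and it vanishes for $\Delta_k=L_kz_k$. By induction on $k$, this choice is square integrable and is a function of $\mathcal I_k$. It is therefore admissible and optimal.

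If the sums in (15) are accumulated from $l=N+1$ downwards, all entrywise products and shifts in (17) take $O((N+1)M^2)$ operations. What remains is a fixed number of matrix products and one pseudoinverse, of order at most $n+M$. We have proved the following theorem.

**Theorem 1.** *Consider the problem of Sec. 2 with any number $\ell$ of independent CA links. Then:*

1. *An optimal law separates into an estimator for the $n+m(N+1)$ variables $(x_k,b_k)$ and the linear feedback*
$$U_k=\hat b_k+L_k\begin{bmatrix}\mathrm E\{x_k|\mathcal I_k\}\\\hat b_k\end{bmatrix},$$
*where $\hat b_k$ is given by (10).*
2. *The gain $L_k$ does not depend on the buffer ages, the noise distributions, or the SC link.*
3. *The gain follows from the single Riccati recursion (18)–(19) and the linear recursions (17). One step takes $O\big((n+m(N+1))^3\big)$ arithmetic operations, uniformly in $\ell$.*
4. *The optimal cost $J_K^*$ is the sum of the first three terms in (20).*

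**Remark 1.** In the setting of [5], this law and the law of [5] are both optimal and so have the same cost. The controller still stores its last $N$ sequences, but they enter the feedback only through (10), which takes $O(mN^2)$ operations. In the Gaussian case, $\mathrm E\{x_k|\mathcal I_k\}$ is computed by the buffered Kalman filter of [17]. In general it is nonlinear.

It remains to prove (16).

**Lemma 1.** *The matrices $\Phi_j$ and $\Gamma_j$ are positive semidefinite, so each $\mathcal S_j$ maps positive semidefinite tuples to positive semidefinite matrices. Identity (16) holds for every adapted sequence and every tuple $T$.*

*Proof.* Let $\mathcal H_j$ be generated by $\min(\tau_k^c,j)$, $c=1,\dots,m$. Let $D_{k,j}=\mathrm E\{D_k|\mathcal H_j\}$, and let $d_j$ be the diagonal of $I-D_{k,j}$. Its entries are

$$[d_j]_{(i,c)}=\operatorname{Prob}[\tau_k^c>i\mid\mathcal H_j]=\mathbf 1\{\tau_k^c>l\}\,\frac{a_i^c}{a_l^c},\qquad l=\min(i,j-1).$$

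Multiplying two entries and taking expectations gives $\mathrm E\{d_jd_j^{\mathsf T}\}=\Phi_j$. Since $(d_j)$ is a martingale,

$$\Gamma_j=\mathrm E\{(d_j-d_{j-1})(d_j-d_{j-1})^{\mathsf T}\}.$$

With Schur's product theorem, this proves the first claim.

Write $\mathcal F_{k+j}=\mathcal H_j\vee\mathcal G_j$, where $\mathcal G_j$ is generated by the other terms in (4). The delay vector $\tau_k$ is independent of the whole family $(\Delta_k,\varepsilon_k,\mathcal G_0,\mathcal G_1,\dots)$. Therefore $\mathrm E\{\varepsilon_k|\mathcal F_{k+j}\}=\mathrm E\{\varepsilon_k|\mathcal G_j\}$ and

$$\mathrm E\{\zeta_k|\mathcal F_{k+j}\}=(D_{k,j}-\bar D)\Delta_k+(I-D_{k,j})\sum_{i=1}^j\varepsilon_{k,i}.$$

Subtracting the same expression for $j-1$ gives

$$\zeta_{k,j}=(D_{k,j}-D_{k,j-1})\Big(\Delta_k-\sum_{i=1}^{j-1}\varepsilon_{k,i}\Big)+(I-D_{k,j})\,\varepsilon_{k,j}.$$

The vectors $\Delta_k,\varepsilon_{k,1},\varepsilon_{k,2},\dots$ are mutually orthogonal by (12), and they are jointly independent of $\tau_k$. After conditioning on $\tau_k$, all cross terms vanish, so

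$$\mathrm E|\zeta_{k,j}|^2_{T_j}=\mathrm E|\Delta_k|^2_{\Gamma_j\circ T_j}+\sum_{i=1}^{j-1}\mathrm E|\varepsilon_{k,i}|^2_{\Gamma_j\circ T_j}+\mathrm E|\varepsilon_{k,j}|^2_{\Phi_j\circ T_j}.$$

The vector $b_k$ involves only arrivals up to time $k+N-1$. It is thus $\mathcal F_{k+N}$-measurable, and $\varepsilon_{k,N+1}=0$. Summing over $j=1,\dots,N+1$ yields (16). ∎

### 3.3 Sharpness of the Order

If $u^d=0$, the last block of $\hat b_k$ can be deleted, which leaves $n+mN$ variables. In general, the feedback map cannot be factored through fewer linear combinations of them.

**Proposition 1.** *Let $n=m=1$, $A=B=R_k=1$, $Q_k=\mu$, $u^d=0$, and $K=N+1$. Assume $\operatorname{Prob}[\tau_k=i]>0$ for $i=0,\dots,N$. For all small $\mu>0$, the feedback map $(x,b)\mapsto b+L_0\,[x,\ b^{\mathsf T}]^{\mathsf T}$ has rank $n+mN=N+1$ on the subspace $b^{(N)}=0$.*

*Proof.* By part 2 of Theorem 1, we may take $w_k=0$, a known initial state $x$, and no measurements. Start (9) from a deterministic $b_0=b$ with $b^{(N)}=0$. Then $b^{(j)}$ is applied at time $j$ if $\theta_j=N+1$. The derivation of (20) is unchanged, so the feedback map gives an optimal $U_0$.

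The adapted entries $u_{i|s}$ with $0\le s\le i\le N$ form a finite-dimensional space, on which

$$J_K=\text{const}+\sum_{s\le i}\pi_{i-s}\,\mathrm E\,u_{i|s}^2+\mu\sum_k\mathrm E\,x_k^2.$$

All $\pi_i$ are positive. The minimizer is therefore unique and of size $O(\mu)$. Stationarity with respect to $u_{i|0}$ gives

$$\pi_i\,u_{i|0}=-\mu\sum_{k=i+1}^{N+1}\mathrm E\Big\{\mathbf 1\{\theta_i=i\}\Big(x+\sum_{j<k}b^{(j)}\mathbf 1\{\theta_j=N+1\}\Big)\Big\}+O(\mu^2).$$

The event $\{\theta_i=i,\ \theta_j=N+1\}$ is empty for $i\le j\le N$. For $j=i-1$, it has probability $\operatorname{Prob}[\tau_0=i]\,a_0\cdots a_{i-1}>0$. Up to $O(\mu^2)$, the map $(x,b^{(0)},\dots,b^{(N-1)})\mapsto U_0$ is thus $-\mu$ times a fixed triangular matrix with positive diagonal. ∎

## 4. BOUNDEDNESS OF THE OPTIMAL COST

In this section, $Q_k=Q\succ0$, $R_k=R\succ0$, $W\succ0$, and $u^d=0$. The constants $\kappa$ do not depend on $K$.

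Let $B_N=[A^NB,\ \dots,\ AB,\ B]$. For a symmetric $n\times n$ matrix $X$, define the tuple $T=T(X)$ by

$$T_1=B_N^{\mathsf T}XB_N,\qquad T_{j+1}=G^{\mathsf T}\mathcal S_j(T)\,G\quad(1\le j\le N).\tag{21}$$

Block $(i,i')$ of $T_{j+1}$ is zero if $\min(i,i')=0$. Otherwise it involves only the blocks $(i-1,i'-1)$ of the matrices in $T$. Hence (21) has a unique solution, which is linear in $X$. It is reached by $N+1$ successive substitutions starting from $T_2=\dots=T_{N+1}=0$. By Lemma 1, it is positive semidefinite if $X\succeq0$.

Consider the quadratic form

$$f_X(p,\Delta)=|Ap+B_N\bar D\Delta|^2_X+|\Delta|^2_{\mathcal S_0(T(X))}-|p|^2_X,\qquad p\in\mathbb R^n,\ \Delta\in\mathbb R^M.\tag{22}$$

Its symmetric matrix $\mathcal M(X)$ has order $n+M$ and is linear in $X$.

To relate $f_X$ to the control loop, introduce the predicted state

$$p_k=A^N\hat x_k+\sum_{i=0}^{N-1}A^{N-1-i}B\,\hat b_{k,i}.\tag{23}$$

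By (13) and $\hat b_{k,N}=0$,

$$p_{k+1}=Ap_k+B_N(\bar D\Delta_k+\zeta_{k,1})+A^N\nu_k.$$

Let $V_k^X=\mathrm E|p_k|_X^2+\sum_{j=1}^N\mathrm E|\varepsilon_{k,j}|^2_{\mathcal S_j(T(X))}$. Orthogonality, (13), and (21) give

$$V^X_{k+1}=\mathrm E|Ap_k+B_N\bar D\Delta_k|_X^2+\sum_{j=1}^{N+1}\mathrm E|\zeta_{k,j}|^2_{T_j}+\mathrm E|A^N\nu_k|^2_X.$$

By (16), every adapted sequence therefore satisfies

$$V^X_{k+1}-V^X_k=\mathrm E\,f_X(p_k,\Delta_k)+\mathrm E|A^N\nu_k|^2_X.\tag{24}$$

**Theorem 2.** *Consider the problem of Sec. 2 with constant $Q,R\succ0$, with $W\succ0$, and with $u^d=0$.*

1. *If $\mathcal M(X)\succeq0$ for some nonzero $X\succeq0$, then $J_K^*\ge\kappa K^2$ for all $K\ge1$.*
2. *Otherwise, there is a constant matrix $\Lambda$ such that the admissible law $U_k=\hat b_k+\Lambda p_k$ achieves $J_K\le\kappa\big(K+\sum_{k=0}^K\mathrm E|e_k|^2\big)$ for all $K\ge1$.*
3. *Consequently, $\sup_KJ_K^*/K<\infty$ if and only if $\sup_KK^{-1}\sum_{k=0}^K\mathrm E|e_k|^2<\infty$ and $X=0$ is the only solution of $X\succeq0$, $\mathcal M(X)\succeq0$.*

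*Proof.* *Part 1.* Take an optimal law and set its unused entries to zero, so that (6) holds. Enlarge $\mathcal Y_k$ to the $\sigma$-field generated by $x_0$, $w_{0:k-1}$, $v_{0:k}$, and all SC delays. The sequence $(U_k)$ remains adapted. The derivations of (13), (16), and (24) apply to the larger filtration, now with $\hat x_k=x_k$ and $\nu_k=w_k$.

From $f_X(p,0)\ge0$ we get $A^{\mathsf T}XA\succeq X$. Hence $\mathrm E|A^Nw_k|_X^2\ge\operatorname{tr}(XW)>0$, and (24) gives $V_k^X\ge k\operatorname{tr}(XW)$ for $k\le K$.

On the other hand, $V_k^X\le\kappa\,\mathrm E\{|x_k|^2+|b_k|^2\}$. Each entry of $b_k$ is zero or an entry of an earlier packet, so $|b_k|^2\le\sum_{r=1}^{\min(k,N)}|U_{k-r}|^2$. By $Q\succ0$ and (6),

$$\tfrac12K(K+1)\operatorname{tr}(XW)\le\sum_{k=0}^KV_k^X\le\kappa J_K^*.$$

*Part 2.* The compact convex set $\{\mathcal M(X):X\succeq0,\ \operatorname{tr}X=1\}$ is disjoint from the positive semidefinite cone. Strict separation gives a matrix $\Sigma\succeq0$ with $\operatorname{tr}(\Sigma\mathcal M(X))<0$ on this set. By compactness, we may add a small multiple of the identity and assume $\Sigma\succ0$.

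Partition $\Sigma$ according to $(p,\Delta)$, and put $Z=\Sigma_{11}$ and $\Lambda=\Sigma_{21}Z^{-1}$. Then

$$\Sigma=\begin{bmatrix}I\\\Lambda\end{bmatrix}Z\begin{bmatrix}I\\\Lambda\end{bmatrix}^{\mathsf T}+\begin{bmatrix}0&0\\0&\Sigma'\end{bmatrix},\qquad\Sigma'\succ0.$$

Define the linear map

$$\mathcal L(X)=(A+B_N\bar D\Lambda)^{\mathsf T}X(A+B_N\bar D\Lambda)+\Lambda^{\mathsf T}\mathcal S_0(T(X))\Lambda.$$

It preserves positive semidefiniteness, and $f_X(p,\Lambda p)=p^{\mathsf T}(\mathcal L(X)-X)p$. For $X\succeq0$, the lower right block of $\mathcal M(X)$ is positive semidefinite. Thus, for every nonzero $X\succeq0$,

$$\operatorname{tr}\big(Z(\mathcal L(X)-X)\big)\le\operatorname{tr}(\Sigma\mathcal M(X))<0.$$

By compactness, $\operatorname{tr}(Z\mathcal L(X))\le\gamma\operatorname{tr}(ZX)$ for some $\gamma<1$ and all $X\succeq0$. The series $X_*=\sum_{j\ge0}\mathcal L^j(I)$ therefore converges. It satisfies $X_*\succeq I$ and $f_{X_*}(p,\Lambda p)=-|p|^2$.

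Now apply $\Delta_k=\Lambda p_k$ and write $\mathcal E_K=K+\sum_{k\le K}\mathrm E|e_k|^2$. Summing (24) with $X=X_*$ and using (7) gives

$$\sum_{k=0}^K\mathrm E|p_k|^2\le\kappa\,\mathcal E_K.$$

Each entry of $b_k+D_k(U_k-b_k)$ is the corresponding entry of either $b_k$ or $\hat b_k+\Delta_k$. In the $L^2$ norm, (9) thus implies

$$\|u_k\|\le2\|b_{k,0}\|+\|\Delta_k\|,\qquad\|b_{k+1,i-1}\|\le2\|b_{k,i}\|+\|\Delta_k\|\quad(1\le i\le N).$$

Since $b_{k,N}=0$ and $b_0=0$, at most $N+1$ applications of these bounds give $\sum_{k<K}\mathrm E\{|u_k|^2+|b_k|^2\}\le\kappa\,\mathcal E_K$. Finally,

$$x_{k+N}=p_k+A^Ne_k+\sum_{i=0}^{N-1}A^{N-1-i}\big(B(u_{k+i}-\hat b_{k,i})+w_{k+i}\big),$$

and the first $N$ states have finite second moments that do not depend on $K$. Hence $J_K\le\kappa\,\mathcal E_K$.

*Part 3.* Combine parts 1 and 2 with the bound $J_K^*\ge\sum_k\mathrm E|e_k|_Q^2$ from (20). ∎

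## 5. EXAMPLES

### 5.1 Size of the Design

The table lists the number and order of the Riccati matrices per time step. For $\ell=6$, the MJLS column refers to the direct extension of [5] with one mode for each vector of ages. Theorem 1 also propagates $N$ matrices of order $M$ by shifts and entrywise operations.

| $n$ | $m$ | $\ell$ | $N$ | MJLS approach | Theorem 1 |
|---|---|---|---|---|---|
| 2 | 1 | 1 | 10 | 12 of order 58 | 1 of order 13 |
| 2 | 1 | 1 | 30 | 32 of order 468 | 1 of order 33 |
| 12 | 6 | 6 | 10 | 2,985,984 of order 348 | 1 of order 78 |

### 5.2 Applying or Discarding Late Packets

We keep the assumptions of Sec. 4, take $m=\ell=1$, and let the controller observe the state exactly, so that $e_k=0$. We compare the actuator (2) with one that uses only undelayed packets, which is how the scheme of [2] is operated in [5].

Let $q_i=\operatorname{Prob}[\tau_k=i]$, assume $a_0>0$, and put $D'=\operatorname{diag}(1-a_i/a_0)_{i=0}^N$. The matrix $D_{k,1}$ from Lemma 1 equals $I$ with probability $q_0$ and $D'$ with probability $a_0$. Its mean is $\bar D$, and its diagonal has covariance $\Gamma_1$. Hence

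$$f_X(p,\Delta)=q_0|Ap+B_N\Delta|_X^2+a_0|Ap+B_ND'\Delta|_X^2-|p|_X^2+\sum_{j=2}^{N+1}|\Delta|^2_{\Gamma_j\circ T_j}.\tag{25}$$

Discarding late packets amounts to replacing $a_1,\dots,a_N$ by $a_0$. Then $D'=0$ and $\Gamma_j=0$ for $j\ge2$. If $B_N$ has rank $n$, we can choose $B_N\Delta=-Ap$, so $f_X\ge0$ implies $X\preceq a_0A^{\mathsf T}XA$. Let $\varrho$ denote the spectral radius. Iterating this inequality and applying Theorem 2 shows that the discarding actuator admits bounded average cost whenever

$$\operatorname{rank}B_N=n\qquad\text{and}\qquad a_0\,\varrho(A)^2<1.\tag{26}$$

**A numerical instance.** Take $N=1$ and

$$A=1.4\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad q_0=0.5,\quad q_1=0.1,\quad q_\infty=0.4.$$

Condition (26) holds because $0.5\cdot1.96<1$. For the actuator (2), we have $D'=\operatorname{diag}(0,\,0.2)$, and the last sum in (25) equals $a_1q_1|AB|_X^2(\Delta^{(1)})^2$. This gives the exact values

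$$X=\begin{bmatrix}2&5\\5&28\end{bmatrix}\succ0,\qquad
\mathcal M(X)=\begin{bmatrix}1.92&8.72&6.86&4.2\\8.72&50.4&39.2&27.72\\6.86&39.2&39.2&23.1\\4.2&27.72&23.1&17.696\end{bmatrix}.$$

Symmetric elimination in the order $3,2,1,4$ has the pivots $39.2$, $11.2$, $0.41\ldots$, and $1.27\ldots$, so $\mathcal M(X)\succ0$. This plant can therefore be stabilized when half of the packets arrive on time and the rest are lost. If one fifth of the lost packets instead arrive one step late and are used according to (2), every admissible law has unbounded average cost.

The same effect occurs for every $N\ge1$.

**Proposition 2.** *Under the assumptions of this subsection, let $N\ge1$ and let $(A_c,B)$ be a controllable single-input pair with $n\le N+1$. Suppose that all eigenvalues of $A_c$ have real parts in $(0,\tfrac12)$ and that $\operatorname{tr}A_c>\tfrac12$. Put $A=I+\delta A_c$, $q_0=\delta$, and $q_1=\dots=q_N=\delta^2$, with all other packets lost. For all small $\delta>0$, the optimal average cost is bounded if late packets are discarded and unbounded under (2).*

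The pair $A_c=\begin{bmatrix}1/3&1\\0&1/3\end{bmatrix}$, $B=\begin{bmatrix}0\\1\end{bmatrix}$ meets the hypotheses for every $N\ge1$.

*Proof.* The pair $(A,B)$ is controllable, so $B_N$ has rank $n$. If $\alpha<\tfrac12$ is the largest real part of an eigenvalue of $A_c$, then $a_0\varrho(A)^2=1-(1-2\alpha)\delta+O(\delta^2)$. Thus (26) holds for small $\delta$.

For the second claim, let $Z_\eta$ solve $A_cZ+ZA_c^{\mathsf T}=BB^{\mathsf T}+\eta I$ for $\eta\ge0$. Since $-A_c$ is Hurwitz and $(A_c,B)$ is controllable, $Z_\eta$ is positive definite and continuous in $\eta$. Multiplying the equation for $\eta=0$ by $Z_0^{-1}$ and taking traces gives $B^{\mathsf T}Z_0^{-1}B=2\operatorname{tr}A_c>1$.

Fix $\eta>0$ so small that $X=Z_\eta^{-1}$ satisfies $\beta=B^{\mathsf T}XB>1$. Then $XA_c+A_c^{\mathsf T}X=XBB^{\mathsf T}X+\eta X^2$. Consequently, the form

$$g(p,s_0)=|p+Bs_0|_X^2-|p|_X^2+2p^{\mathsf T}XA_cp=(B^{\mathsf T}Xp+s_0)^2+\eta|Xp|^2+(\beta-1)s_0^2$$

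is positive definite.

In (25), make the invertible substitution

$$s_0=\sum_{i=0}^N\Delta^{(i)},\qquad s_j=\sqrt\delta\,\sum_{i=j}^N\Delta^{(i)}\quad(1\le j\le N).$$

Fix $(p,s)$ and let $\delta\to0$. Then $\Delta=O(\delta^{-1/2})$, $B_N\Delta=Bs_0+O(\delta^{1/2})$, and $D'\Delta=O(\delta^{3/2})$. The first three terms of (25) therefore sum to $\delta\,g(p,s_0)+O(\delta^{3/2})$.

By (14), all entries of $\Phi_j$ are $1+O(\delta)$. For $j\ge2$, entry $(i,i')$ of $\Gamma_j$ is $\delta^2+O(\delta^3)$ if $i,i'\ge j-1$, and zero otherwise. All entries of $T_1$ are $\beta+O(\delta)$. The matrices $T_j$ stay bounded, so (21) gives $[T_{j+1}]_{i,i'}=[T_j]_{i-1,i'-1}+O(\delta)$ for $i,i'\ge1$. Hence $[T_j]_{i,i'}=\beta+O(\delta)$ for $i,i'\ge j-1$, and

$$|\Delta|^2_{\Gamma_j\circ T_j}=\delta\beta s_{j-1}^2+O(\delta^2),\qquad j\ge2.$$

Thus $f_X/\delta$ converges to the positive definite form $g(p,s_0)+\beta\sum_{j=1}^Ns_j^2$. It follows that $\mathcal M(X)\succ0$ for small $\delta$, and part 1 of Theorem 2 applies. ∎

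## 6. CONCLUSIONS

Describing the network by its fallback sequence removes the Markov mode from the sequence-based LQG design. The optimal gain follows from one Riccati recursion whose order is linear in the sequence length, for any number of independent actuator links. Under the assumptions of Sec. 4, the same description gives an exact test for bounded average cost. The test shows that always applying the newest packet can destroy stabilizability.

The proofs use that the CA delays of distinct packets are independent and that acknowledgements are instantaneous. Links with correlated delays are not covered. Another open question is how to choose a deadline after which late packets are discarded. Each fixed deadline only changes the numbers $a_i^c$, so it can be evaluated with Theorems 1 and 2.
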